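# Oracle estimation from one-stage group testing for a rare disease can be as hard as noisy 3-XOR

Claude

*Autonomous unpublished manuscript*

**Summary:** Likelihood methods are now available for regression with data from any group testing protocol, and the adaptive elastic net is known to have an oracle property in this setting. When pools overlap, these methods rely on Monte Carlo approximations. It is natural to ask whether some algorithm attains the oracle precision in polynomial time for every protocol. Assuming that random noisy 3-XOR is hard, we show that none does. We consider logistic regression with a fixed number of finitely supported covariates, any informative assay of known accuracy, and any sufficiently small prevalence, fixed or polynomially decreasing. We construct a one-stage protocol, tuned to the prevalence, that ignores the covariates and uses nearly the fewest assays possible for finding the cases. Its data retain a fraction $1-\varepsilon$ of the Fisher information in the true statuses, and the adaptive elastic net attains the corresponding oracle variance. Yet no polynomial-time test can detect a prevalence-preserving change in the slopes of order $1/\varepsilon$ standard errors. Nor can a polynomial-time rule place more than a fraction $\varepsilon$ of the cases on a short list. The protocol uses large groups and is built for this purpose.

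**Key words:** Adaptive elastic net; Average-case complexity; Fisher information; Group testing; Oracle property.

## 1. Introduction

Since Dorfman (1943), laboratories have lowered the cost of screening by assaying pools of specimens. The outcomes serve to classify individuals and also to relate disease status to covariates. Regression methods were first developed for non-overlapping pools (Farrington, 1992; Vansteelandt et al., 2000) and then for particular retesting schemes (Xie, 2001; Zhang et al., 2013). McMahan et al. (2017) gave a Bayesian method for arbitrary protocols. Gregory et al. (2019) gave a frequentist one, an adaptive elastic net, and proved that it performs asymptotically as well as maximum likelihood with the active covariates known.

Computation is the open part of this program. Gregory et al. (2019) point out that the likelihood of one $5\times5$ array is already a sum of $2^{25}$ terms, and they approximate their E-step by Markov chain Monte Carlo. Long sums do not in themselves make estimation hard. An algorithm need only succeed on data generated by the model, and it need not evaluate the likelihood. With only a few parameters, one might expect some fast method always to recover most of the Fisher information.

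Existing lower bounds do not decide the matter. The completeness results of Du and Ko (1987) concern worst-case outcomes. For two random designs with perfect assays, Coja-Oghlan et al. (2022) prove that low-degree polynomials fail at a detection problem, and Lovig and Zadik (2024) prove that certain Markov chains are slow. These results restrict the class of algorithms and do not involve regression. Fotakis et al. (2021) prove hardness of estimating a Gaussian mean from coarsened data, but there the dimension of the parameter grows. The secure designs of Cohen et al. (2016) hide the cases from an observer who sees only part of the outcomes.

In this paper we prove a lower bound against all polynomial-time procedures, for model-generated data and even for a single covariate. It rests on a standard conjecture, the hardness of random noisy 3-XOR. For a sufficiently rare disease of approximately known prevalence, we construct a protocol that is nearly ideal by the usual criteria. It has one stage, nearly minimal cost, nearly full Fisher information and a small Bayes classification error. Nevertheless, polynomial-time procedures lose an arbitrarily large factor in precision and find almost none of the cases.

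The idea is to use a small share of the cases as a hidden key, and to arrange the pools so that their outcomes encrypt the identities of the other cases. This has to be done before any outcome is seen and with a bounded number of extra assays per case. Under these constraints a constant fraction of our key leaks, and the main step of the proof shows that the leak does not spread.

## 2. Group testing data and polynomial-time procedures

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed, where $X_i\in\mathbb R^p$ has law $f$ and $p$ is fixed. Write $\tilde X_i=(1,X_i^T)^T$ and $\zeta=(\alpha,\beta^T)^T$, and suppose that
$$P_\zeta(Y_i=1\mid X_i)=\eta_i=\eta(\tilde X_i^T\zeta),\qquad \eta(x)=e^x/(1+e^x).$$
Individual $i$ is a *case* if $Y_i=1$. The prevalence is $q=q(\zeta)=E\eta_i$, and $f_y$ denotes the law of $X_i$ given $Y_i=y$.

The *status* of a pool is 1 if it contains a case and 0 otherwise. Our protocols list all their pools in advance, at random and independently of $(X_i,Y_i)_{i\le N}$. The data $\mathcal D_N$ consist of this list, the assay outcomes and the covariates. We write $\ell(\zeta;\mathcal D_N)$ for the log-likelihood and $\mathcal I_N$ for its Fisher information. Observing every $Y_i$ would give the information
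$$\mathcal I_N^{\rm full}=N\,E\{\eta_1(1-\eta_1)\tilde X_1\tilde X_1^T\}.$$

The adaptive elastic net of Gregory et al. (2019) has the objective function
$$-\ell(\zeta;\mathcal D_N)+\lambda\sum_{j=1}^p\Big\{\frac{1-\theta}{2}\beta_j^2+\theta\,|\tilde\beta_j|^{-\gamma}|\beta_j|\Big\},\tag{1}$$
where $\theta\in(0,1]$, $\gamma>0$ and $\tilde\beta$ is an initial estimator.

A *polynomial-time procedure* is a sequence of randomized Boolean circuits of size polynomial in $N$. It may have the true parameter built in. We make the following assumptions.

**(A.1)** The support of $f$ is finite and lies in no affine hyperplane, and $\|\beta\|<R_0$ for a fixed $R_0$.

**(A.2)** Given the statuses, assays are independent of each other and of the covariates. They have a common known sensitivity and specificity $\mathrm{Se},\mathrm{Sp}\in(0,1]$, with $\mathrm{Se}+\mathrm{Sp}>1$.

**(A.3)** Fix any integer $C$ and any $\rho\in(0,1/2)$. Draw $s$ uniformly from $\mathbb F_2^n$, and draw $Cn$ triples $(i,j,k)$ of independent uniform indices. Attach to each triple the bit $s_i+s_j+s_k+e$, with independent $e\sim\mathrm{Bernoulli}(\rho)$. For every polynomial-size sequence of circuits, the probability of accepting this input changes by $o(1)$ when the attached bits are replaced by fair coins.

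Assumption (A.3) is the noisy 3-XOR, or sparse learning parity with noise, conjecture for linearly many equations. See Feige (2002), Alekhnovich (2003) and Applebaum et al. (2010) for versions of it, and Schoenebeck (2008) for supporting lower bounds.

Let $\mathrm{Cap}$ be the Shannon capacity, in nats, of the channel from the status of a pool to its outcome. Let $x_*\in(0,1)$ be the probability of status 0 that attains it. The letters $K,K_0$ denote constants depending only on $f,R_0,\mathrm{Se},\mathrm{Sp}$, and $K$ may change from line to line.

## 3. Construction of the protocol

The protocol depends on a design prevalence $\pi$ and a small $\delta>0$, with $1/\delta$ an integer. It also uses constants $m,\tau,Q,B,P,L,D,\rho,t$, chosen in Appendix A. These depend on $\delta$ but not on $\pi$ or $N$. Sums of bits are taken modulo 2, and $\mathrm{par}(u)$ is the sum of the entries of $u$.

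Split the individuals into $J$ groups of size $G=\lfloor N/J\rfloor$, and carry out the following construction independently in each. Individuals left over by rounding are not tested.

**Layout.** Set aside $\lfloor\delta G\pi/\tau\rfloor$ disjoint sets called *registers*, each of size about $\tau/\pi$. Their members, at most $\delta G$ in all, form the *reserve*. The others are *subjects*. Arrange the subjects into *cells* of size $m$, the cells into *blocks* of $b=m\lfloor\delta^5/(m\pi)\rfloor$ subjects, and the blocks into *districts* of $\delta^{-8}$ blocks. Each subject has a *position* $a\in\{1,\dots,m\}$ in its cell.

**Locating pools.** In each district, assay
$$\ell_0=\big\lceil(1+K_0\delta)\delta^{-3}\log(1/\pi)/\mathrm{Cap}\big\rceil$$
pools, each containing each cell independently with probability $1-x_*^{\delta^3}$. Independently with probability $\delta$, the district is also *audited*. This means assaying $\ell_0$ more pools, formed in the same way from individuals in place of cells.

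**Registers.** Each member of a register is given a *label* in $\{1,\dots,Q\}$ and a binary *word*. If $\Omega$ is the set of possible words, each pair of label and word is given to $M=\lfloor\tau/(\pi Q|\Omega|)\rfloor$ members.

A word has $B$ segments, and a register together with a segment number is called a *variable*. A segment consists of a *secret* $s\in\mathbb F_2^m$ and $P$ *ports*. Using disjoint bits, each port encodes:

- a mask $R\in\mathbb F_2^m$;
- a noise vector $e\in\mathbb F_2^m$, each entry being a product of $\log_2(1/\rho)$ bits;
- strings $u^{r,a}\in\mathbb F_2^L$, for $r=2,3,4$ and $a\le m$;
- strings $v^a\in\mathbb F_2^L$, for $a\le m$, with $L-1$ free entries and the last entry set so that $\mathrm{par}(v^a)=s_a$.

If a register contains exactly one case, the word of that case is uniform. We then speak of its secrets and ports as those of the register's variables. For every register and label, form the *label pool* of the members with that label.

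**Links.** Give each block an independent Poisson$(D)$ number of *links*. A link has four entries $i_1,\dots,i_4$, drawn independently and uniformly from the variables of the group. Let $\mathcal R_1,\dots,\mathcal R_4$ be their registers. Each entry takes the next unused port of its variable, and a link that would need a port beyond the $P$th is *dropped*.

The link uses $R,e,u^{r,a}$ from its port at $i_1$, and $v^a$ from its port at $i_r$, which we write $v^{r,a}$. Its *basic pools* are the following, for each $a\le m$.

1. The subjects of the block in position $a$, together with the members of $\mathcal R_1$ whose word has $R_a=1$.
2. For $r=2,3,4$, $l\le L$ and $x\in\{0,1\}$: the members of $\mathcal R_1$ with $u^{r,a}_l=x$, together with the members of $\mathcal R_r$ with $v^{r,a}_l=x$.
3. The members of $\mathcal R_1$ with $R_a+e_a+s_{i_1,a}+\sum_{r=2}^4\mathrm{par}(u^{r,a})=1$.

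**Switches.** Basic pools are not assayed directly. For each basic pool and each label vector $(l_1,\dots,l_4)$, form a *switched pool* by adding, for $r=1,\dots,4$, all members of $\mathcal R_r$ whose label is not $l_r$. Each label pool and each switched pool is assayed $t$ times. Its status is *read* by the maximum likelihood decision, which errs with probability at most $e^{-t/K}$.

The switches take the place of a second stage of testing. Call a register *pure* if it has no two cases with different labels, and call a link *active* if all its registers are pure. Every switched pool of an inactive link has status 1. If each register of a link has exactly one case, then the copy indexed by their labels has the status of the basic pool, and every other copy has status 1. For large $\tau$ and $Q$, nearly all pure registers have exactly one case.

## 4. Technical results

All proofs are in the Appendices. We begin with a lemma describing what one link reveals. Let $y\in\mathbb F_2^m$ mark the positions occupied by cases in its block, and put
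$$U=R\vee y,\qquad \Gamma=R+e+s_{i_1}+s_{i_2}+s_{i_3}+s_{i_4},\qquad d^{r,a}=u^{r,a}+v^{r,a},$$
where $\vee$ is the entrywise maximum.

**Lemma 1:** *Suppose that each register of a link has exactly one case. Suppose also that its four ports are independent, uniform, and independent of the secrets and of $y$.*

*(a) The statuses of its basic pools determine $U$ and $\Gamma$.*

*(b) The strings $d=(d^{r,a})$ are independent, uniform, and independent of the secrets and of $(R,e,y)$. Given all these quantities, if no $d^{r,a}$ is zero, the law of the statuses depends only on $(U,\Gamma,d)$.*

**Remark 1:** Anyone who knows $R$ can compare it with $U$ and find a lone case with probability $1/2$. But $R$ is otherwise available only through the ciphertext $\Gamma$. Protecting a bit by storing it as a parity is a known device in private circuits (Ishai et al., 2003) and in optical quantum computing (Ralph et al., 2005).

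For the main result, let $\Theta_N=\{\zeta:\|\beta\|<R_0,\ |q(\zeta)/\pi-1|<c\}$. Note that $N\pi$ is approximately the expected number of cases.

**Theorem 1:** *Assume (A.1)–(A.3), and fix $\varepsilon\in(0,1/4)$ and $a_0\in(0,1)$. There are $\delta,\pi_0>0$, $c\in(0,\varepsilon)$ and a sequence $J=J_N\to\infty$ with the following property. Let $\pi=\pi_N$, possibly constant, satisfy $N^{a_0-1}\le\pi\le\pi_0$. For large $N$, the protocol of Section 3 has pools of size $O(1/\pi)$ and uses in expectation at most*
$$(1+\varepsilon)\,N\pi\log(1/\pi)/\mathrm{Cap}$$
*assays. Moreover, the following hold along every sequence $\zeta\in\Theta_N$.*

*(1) For large $N$, $\mathcal I_N\succeq(1-\varepsilon)\mathcal I_N^{\rm full}$, and some rule based on $\mathcal D_N$ misclassifies at most $\varepsilon N\pi$ individuals in expectation.*

*(2) Let $\beta$ be fixed, and let $S$ index the intercept and the nonzero slopes. The likelihood has a $\sqrt{N\pi}$-consistent local maximizer. Use it for $\tilde\beta$, and suppose that $\lambda(N\pi)^{-1/2}\to0$ and $\lambda(N\pi)^{(\gamma-1)/2}\to\infty$. Then, with probability tending to one, the objective (1) has a local minimizer $\hat\zeta$ with $\hat\zeta_{S^c}=0$, and*
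$$(\mathcal I_{N,SS})^{1/2}(\hat\zeta_S-\zeta_S)\to N(0,I)\quad\text{in distribution.}$$

*(3) For every polynomial-time procedure that lists at most $N\pi/\varepsilon$ individuals, the list contains at most $\varepsilon N\pi$ cases in expectation, for large $N$.*

*(4) Let $\zeta'\in\Theta_N$ satisfy $q(\zeta')=q(\zeta)$ and $\|\beta'-\beta\|\le\varepsilon^{-1}(N\pi)^{-1/2}$. For every polynomial-time test and all large $N$,*
$$|P_{\zeta'}(\text{reject})-P_\zeta(\text{reject})|\le\varepsilon .$$

Statements (1) and (2) do not use (A.3). They imply that the oracle variance of each coefficient is at most $K/(N\pi)$, where $K$ does not depend on $\varepsilon$. The change in statement (4) can therefore be as large as $1/(K\varepsilon)$ standard errors.

**Corollary 1:** *Under the conditions of Theorem 1, the following hold for its protocol.*

*(a) Let $\pi$ be fixed, and fix an active set containing the slope $j$. Suppose that a polynomial-time estimator satisfies $(\hat\beta_j-\beta_j)/\sigma_N(\zeta)\to N(0,1)$, for constants $\sigma_N(\zeta)$, at every $\zeta\in\Theta_N$ with this active set. Then $\limsup_N N\pi\,\sigma_N^2(\zeta)\ge\varepsilon^{-2}$ for Lebesgue-almost every such $\zeta$.*

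*(b) For large $N$, any polynomial-time approximations $\hat m_i$ to the E-step satisfy*
$$\sum_{i=1}^N E\,\big|\hat m_i-E_\zeta(Y_i\mid\mathcal D_N)\big|\ge(1/2-2\varepsilon)N\pi .$$

**Remark 2:** Taking $\varepsilon$ small in part (a) shows that, under (A.3), no polynomial-time estimator has the oracle property for all one-stage protocols. Its variance cannot even stay within a fixed multiple of the oracle variance. Part (b) covers every Markov chain sampler run for polynomial time, even at the true parameter.

**Remark 3:** The number of assays is nearly minimal. Each assay conveys at most $\mathrm{Cap}$ nats. Fano's inequality, applied to each individual, then shows that the error bound in statement (1) requires $\{1-\varepsilon-c-o(1)\}N\pi\log(1/\pi)/\mathrm{Cap}$ assays as $\pi\to0$.

For comparison, the protocol that audits every district and does nothing else has nearly the same cost and information. For fixed $\pi$ its likelihood can be evaluated in linear time. Cost and Fisher information therefore do not determine how useful a protocol is.

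**Remark 4:** The threshold $\pi_0$ given by our proof is extremely small, and the groups are very large. The theorem makes no claim about Dorfman testing, two-dimensional arrays or the random designs of Coja-Oghlan et al. (2022). It concerns precision, and it does not rule out fast consistent selection of fixed nonzero coefficients.

## Appendix A. Constants and preliminary lemmas

We take $\delta\le\varepsilon^4/K$, and choose the other constants in the following order.

1. Put $\mu=10\log(1/\delta)$, $m=\lceil e^{256\mu}/\delta\rceil$ and $C_0=\lceil2048\,\mu m\delta^{-10}\rceil$.
2. Choose $\kappa\in(0,1/4)$ with $(e/\kappa)(40eC_0\kappa^3)^{0.4}\le1/2$.
3. Choose $\tau$ and $L$ so large that $B=\lfloor\delta^4e^\tau/m\rfloor\ge2$ and
$$C_0\,(40/\tau+3m2^{-L})\le\kappa/100.\tag{2}$$
4. Put $g=\tau e^{-\tau}$, $Q=\lceil e^\tau\rceil$, $D=16\mu/g^4$ and $c=\min\{\delta/4,1/(20\tau)\}$.
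5. Choose $P$ so that a given block has a dropped link with probability at most $\delta^{10}$. This is possible because the numbers of blocks and of variables are both proportional to $G\pi$.
6. Choose $\rho<1/2$ to be a power of $1/2$ with $Dm\rho\le\delta^{10}$.
7. Choose $t$ so that, with probability at least $1-\delta^{10}$, all switched pools of the links at a given block, and all label pools of their registers, are read correctly.
8. Choose $\pi_0\le\delta$ sufficiently small in terms of all the above.

We will have $J\le N^{a_0/2}$, so $G\pi$ grows at least as a power of $N$. Terms $o(1)$ refer to $N\to\infty$. On $\Theta_N$, Assumption (A.1) gives
$$\pi/K\le\eta_i\le K\pi,\qquad 1/K\le r:=f_1/f_0\le K,\qquad \mathcal I_N^{\rm full}\succeq (N\pi/K)\,I .$$
Because the protocol ignores the covariates, we may generate the statuses first, as independent Bernoulli$(q)$ variables, and then draw $X_i\sim f_{Y_i}$.

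A group has at most $(1+\delta)\delta^3G\pi$ districts and at most $2\delta^{-5}G\pi$ blocks. Its locating and audit pools cost at most $(1+K\delta)G\pi\log(1/\pi)/\mathrm{Cap}$ assays in expectation. All its other pools cost $G\pi$ times a constant free of $\pi$. This proves the bound on assays. The bound on pool sizes is immediate.

**Proof of Lemma 1.** The two pools of type 2 with index $(r,a,l)$ are both positive exactly when $d^{r,a}_l=1$. Otherwise their statuses reveal $v^{r,a}_l$. The pool of type 1 has status $U_a$, and the pool of type 3 has status $\Gamma_a+\sum_r\mathrm{par}(d^{r,a})$. This proves (a).

The strings $u^{r,a}$ are uniform and independent of everything else. Hence $d$ is uniform and independent of the secrets, of $(R,e,y)$ and of the $v^{r,a}$. If $d^{r,a}\ne0$, only a proper subset of the entries of $v^{r,a}$ is revealed. These entries are fair coins whatever the parity of $v^{r,a}$. This proves (b). ∎

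The next lemma is the classical random coding bound (Malyutov, 1978; Atia and Saligrama, 2012). Put $k_0=\delta^{-3}$.

**Lemma 2:** *The locating pools of a district yield a set of at most $2k_0$ cells that equals the set of positive cells with probability at least $1-\delta^{20}$. The same holds for an audit, with individuals in place of cells.*

**Proof.** Call the cells, or the individuals, units. There are $\nu\le k_0/\pi$ of them. The number $k$ of positive units is binomial, with mean in $(1\pm\delta/2)k_0$. By Chernoff's bound, $k$ lies in the range $(1\pm\delta)k_0$ except with probability $2e^{-1/(16\delta)}\le\delta^{20}/2$. Fix such a $k$.

For one pool, let $A_1,\dots,A_k$ indicate which positive units it contains, and let $Z$ be its outcome. The pool has status 0 with probability $x_*^{k/k_0}$. Hence $I_k=I(A_1,\dots,A_k;Z)\ge(1-K\delta)\mathrm{Cap}$. By independence and symmetry, the terms $I(A_i;Z\mid A_1,\dots,A_{i-1})$ are nondecreasing in $i$. Thus any $j$ of the indicators carry information at least $jI_k/k$ about $Z$, given the others.

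Output any set, of size in the above range, whose inclusion indicators and outcomes have an empirical law within a small fixed tolerance of the law for that size. Output the empty set if there is none. As $\pi\to0$, the true set qualifies with probability tending to one. No set of another size then qualifies, because $P(Z=1)$ is strictly increasing in $k$.

By the method of types, a set of size $k$ with $j$ wrong units qualifies with probability at most $\exp\{-(1-\delta)\ell_0\,jI_k/k\}$. There are at most $2^k\nu^j$ such sets. For $K_0$ large, the sum over $j\ge1$ tends to zero as $\pi\to0$. ∎

**Sound registers.** The covariates of a register carry a little information about the word of its case. We isolate this information by a coupling. Suppose that the register has exactly one case, with a given label and with word $\omega$. Relative to independent draws from $f_0$, its covariates have density
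$$L_\omega=M^{-1}\sum_i r(X_i),$$
where the sum runs over the members with that label and word. Mark the register *sound* with probability $\min_{\omega'}L_{\omega'}/L_\omega$. All other registers are *unsound*. The mark is used only in the proofs.

The joint density of the covariates and the event of being sound is $\min_{\omega'}L_{\omega'}$, which is free of $\omega$. So **the word of a sound register is uniform and independent of its label and covariates**. A one-case register is unsound with probability at most
$$\sum_\omega E_{f_0}|L_\omega-1|\le K|\Omega|M^{-1/2}\le1/\tau .$$

The expected number of cases in a register is within $0.1$ of $\tau$. So a register has exactly one case with probability between $0.8g$ and $1.2g$. It has no case with probability at most $1.2g/\tau$. It has several cases, all with one label, with probability at most $1/Q\le g/\tau$.

Let $V$ be the set of variables in pure registers of a group, and let $V_0\subseteq V$ be those in unsound ones. Put $n=gB\lfloor\delta G\pi/\tau\rfloor$, so that $\delta^5G\pi/(2m)\le n\le\delta^5G\pi/m$. Registers are independent, and therefore, with probability $1-o(1)$,
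$$n/2\le|V|\le2n,\qquad |V_0|\le10|V|/\tau.\tag{3}$$
Given registers satisfying (3), the number of active links at a block is Poisson with mean between $\mu$ and $256\mu$. The total number in the group has mean at most $C_0|V|$.

These counts include dropped links. For the analysis we give every case in the reserve further independent uniform ports, so that dropped links are well defined.

## Appendix B. Proof of statements (1) and (2)

**Decoding.** Work in one group. Call a register *usable* if exactly one of its label pools is read as positive. Call a link usable if it is not dropped and its registers are usable. For each usable link, read the switched pools indexed by these labels, and compute $z=\Gamma+U$ as in Lemma 1(a).

Let $n_u$ be the number of variables in usable registers. Increasing $t$ if necessary, we have $En_u\le2n$. For an assignment $s'$ of secrets to these variables, write $\Sigma s'$ for the sum over the four entries of a link. Let $s$ be the true assignment, set to zero on registers that do not have exactly one case.

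Choose $\hat s$ to minimize the number of blocks that have no located cell and have a usable link with $z\ne\Sigma\hat s$. In a block with exactly one located cell, take the first usable link for which $z+\Sigma\hat s$ is a unit vector, if there is one. Declare the individual in that position of that cell to be a case. Declare everyone else negative, and call the result $\hat Y$.

Call a block *faulty* if any of the following occurs:

- the locating pools of its district are decoded wrongly;
- one of its links is dropped;
- one of the pools in item 7 of Appendix A is misread;
- one of its active links meets $V_0$ or has $e\ne0$.

By Lemma 2, (2), (3) and the choice of constants, this has probability at most $K\delta^{10}$. The number $F$ of faulty blocks therefore satisfies $EF\le K\delta^5G\pi$. At a block that is not faulty, the usable links are exactly the active ones, and
$$z=\Sigma s+R+(R\vee y).\tag{4}$$

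Call a block *wrong for* $s'$ if it has a usable link with $\Sigma s'\ne\Sigma s$. Call it *empty* if it has no case. By (4), the objective at $s$ is at most $F$. Hence at most $2F$ empty blocks are wrong for $\hat s$.

Condition on the links, the reserve and the label assays, and fix $s'$. The blocks wrong for $s'$ are now determined, and they are independently nonempty with probability at most $1/4$. If $N_1$ of them are nonempty and $N_0$ are empty, then $E\,3^{N_1-N_0}\le1$. Apply Markov's inequality and a union bound over the $2^{mn_u}$ assignments. With probability at least $1-1/G$, every $s'$ has $N_1\le N_0+mn_u+\log G$. The expected number of nonempty blocks wrong for $\hat s$ is thus at most $K\delta^5G\pi$.

An empty block that is not faulty is classified correctly. By (4), so is a block with one case, in position $a$, provided that it is not faulty, is not wrong for $\hat s$, and has an active link with $R_a=0$. The last condition fails with probability at most $e^{-\mu/2}+o(1)=\delta^5+o(1)$. Blocks with several cases contribute at most $K(G/b)(bq)^2$ expected errors. Altogether,
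$$E\sum_{\text{subjects}}|\hat Y_i-Y_i|\le K\delta^5G\pi.\tag{5}$$
The reserves and the untested individuals hold at most $3\delta N\pi$ cases in expectation. This proves the classification claim.

**Information.** Let $T=\sum_i\tilde X_iY_i$, summed over the group. By the missing information principle (Louis, 1982), the information lost in the group is $E\,\mathrm{Var}(T\mid\mathcal D_N)$. This is at most $E\|T-\hat T\|^2\,I$ for any function $\hat T$ of the data and $\zeta$. The errors in (5) may be strongly dependent, and the audits are there to deal with this.

Imagine that every district is audited, and that the result $\tilde Y$ for district $h$ is shown only when an independent Bernoulli$(\delta)$ variable $\xi_h$ equals 1. Let $T_h,\tilde T_h,\hat T_h$ be the district sums formed from $Y,\tilde Y,\hat Y$. Let $T_0$ be the sum over non-subjects. Take
$$\hat T=E(T_0\mid X)+\sum_h\big\{E(T_h-\tilde T_h)+\hat T_h+\delta^{-1}\xi_h(\tilde T_h-\hat T_h)\big\}.$$
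Then $T-\hat T$ is the sum of three terms.

- The term $T_0-E(T_0\mid X)$ has second moment at most $K\delta G\pi$.
- The centered sum of the $T_h-\tilde T_h$ has independent summands. By Lemma 2 and the Cauchy–Schwarz inequality, each has second moment at most $Kk_0^2\delta^{10}$. The total is at most $K\delta^7G\pi$.
- The sum $\sum_h(1-\xi_h/\delta)(\tilde T_h-\hat T_h)$ has orthogonal summands, because the $\xi_h$ are independent of $(X,\tilde Y,\hat Y)$. Both $\tilde Y$ and $\hat Y$ have at most $2k_0$ ones in a district. By (5) and Lemma 2, the second moment is at most $K\delta^{-1}k_0\,E\sum_i|\tilde Y_i-\hat Y_i|\le K\delta G\pi$.

Summing over groups gives $\mathcal I_N^{\rm full}-\mathcal I_N\preceq K\delta N\pi I\preceq\varepsilon\,\mathcal I_N^{\rm full}$. This proves statement (1).

**The oracle property.** For one group, put $W=(G\pi)^{-1/2}\sum_i\tilde X_i(Y_i-\eta_i)$. Bernstein's inequality gives $Ee^{6\|W\|}\le K$. The log-likelihood ratio of the group at $\zeta+w/\sqrt{G\pi}$ is
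$$\phi(w)=\log E(e^{w^TW}\mid\mathcal D_N)-\log E(e^{w^TW}\mid X).$$
Its first three derivatives are differences of cumulants of tilted laws. On $\|w\|\le1$ they are bounded by
$$K\big\{E(e^{3\|W\|}\mid\mathcal D_N)+E(e^{3\|W\|}\mid X)\big\},$$
which has a bounded second moment.

The groups are independent and identically distributed, and $J\to\infty$. Taylor's theorem and the law of large numbers give
$$\ell\big(\zeta+h/\sqrt{N\pi}\big)-\ell(\zeta)=h^T\Delta_N-\frac{h^T\mathcal I_Nh}{2N\pi}+o_p(1).$$
The remainder and its gradient are $o_p(1)$ uniformly for bounded $h$. The eigenvalues of $\mathcal I_N/(N\pi)$ lie in $[1/K,K]$. Lyapunov's theorem gives $\{\mathcal I_N/(N\pi)\}^{-1/2}\Delta_N\to N(0,I)$. In particular, the initial estimator exists.

The rest is the argument of Fan and Li (2001) and Zou (2006). On the subspace $h_{S^c}=0$, the penalty has gradient $O_p(\lambda/\sqrt{N\pi})=o_p(1)$ in $h$. The restricted objective therefore has a local minimizer $\{\mathcal I_{N,SS}/(N\pi)\}^{-1}\Delta_{N,S}+o_p(1)$. For $j\notin S$, the coefficient of $|h_j|$ in the penalty is $\lambda\theta|\tilde\beta_j|^{-\gamma}/\sqrt{N\pi}$, which tends to infinity in probability. The gradient of the log-likelihood is $O_p(1)$. With probability tending to one, the restricted minimizer is thus a local minimizer of (1). ∎

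## Appendix C. Proof of statements (3) and (4)

We first confine the leakage of secrets to a small set. We then replace the data by a decoy that polynomial-time procedures cannot recognize. Finally we show that the decoy is uninformative.

**Confining the leak.** Work in one group. An active link is *bad* if it meets $V_0$ or has some $d^{r,a}=0$. Other active links are *regular*. Let $\mathcal L_0$ consist of $V_0$ and all entries of bad links.

Starting from $\mathcal L_0$, whenever a regular link has at least two of its four entries in the current set, add its remaining entries. Call the final set $\mathcal L$, and put $H=V\setminus\mathcal L$. An active link is *open* if all its entries lie in $\mathcal L$, and *sealed* otherwise. A sealed link has three or four entries in $H$.

**Lemma 3:** *(a) With probability $1-o(1)$, the following event $\mathcal E$ occurs: (3) holds, $|\mathcal L|\le\kappa|V|$, there are at most $\kappa|V|$ open links, and there are at most $2C_0|V|$ active links.*

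*(b) Condition on the registers' labels, soundness marks and covariates, and on $\mathcal L$. Condition also on all the links and their strings $d$, except for the values of the entries in $H$ of sealed links. Then those entries are independent and uniform on $H$.*

**Proof.** (a) Condition on registers satisfying (3). The bound on active links is Poisson concentration. By (2) and Lemma 1(b), the number of bad links is Poisson with mean at most $\kappa|V|/100$. With probability $1-o(1)$ it is at most $\kappa|V|/50$, and then $|\mathcal L_0|\le\kappa|V|/10$.

Consider a subset of $V$ of size $\sigma=\lfloor\kappa|V|\rfloor+2$. The number of regular links with all entries in it is Poisson with mean at most $16C_0\kappa^4|V|$. The probability that some such subset contains $0.4\kappa|V|$ or more regular links is at most
$$(e/\kappa)^{\sigma}\,(40eC_0\kappa^3)^{0.4\kappa|V|}\le(e/\kappa)^2\,2^{-\kappa|V|}=o(1).$$
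Suppose that no such subset exists. Each step in the construction of $\mathcal L$ adds at most two variables and brings a new link wholly inside the set. If the size ever exceeded $\kappa|V|$, then at the first such time a set of size at most $\sigma$ would contain at least $0.45\kappa|V|$ regular links. Hence $|\mathcal L|\le\kappa|V|$, and fewer than $0.4\kappa|V|$ regular links are open.

(b) Given the stated information on the registers, the inactive, bad and regular links form independent Poisson processes. The entries of a regular link are independent and uniform on $V\setminus V_0$. Condition on the first two processes.

For a fixed set $A$, the event $\{\mathcal L=A\}$ is determined by the regular links with at least two entries in $A$. Indeed, it says that each of these lies wholly in $A$, and that together they generate $A$ from $\mathcal L_0$. The regular links with at most one entry in $A$ are independent of this event. Given everything else about them, their entries outside $A$ are independent and uniform on $V\setminus A$. ∎

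**The decoy.** The following steps generate the data of a group, together with the subjects' statuses.

1. Generate all statuses, covariates and soundness marks, and the locating and audit pools with their outcomes. For a sound register, keep only its label and covariates.
2. Generate the links. For active links that avoid $V_0$, draw $R$ and $d$. Compute $\mathcal L$.
3. Draw uniform secrets on $\mathcal L\setminus V_0$. Draw the statuses of the basic pools of open links from their conditional law.
4. Redraw the entries in $H$ of the sealed links, independently and uniformly on $H$. Draw uniform secrets on $H$ and the noise vectors $e$, and form $\Gamma$ for each sealed link. Generate the statuses of its basic pools from $(U,\Gamma,d)$ as in Lemma 1(b).
5. Compute the statuses of the label pools and switched pools. Delete the dropped links, and add assay errors.

These steps produce the correct law. The words of sound registers are uniform given what is kept in step 1, and distinct entries use distinct ports. The redrawing in step 4 is justified by Lemma 3(b), and it does not change the ports used at variables in $\mathcal L$. Inactive links need no basic statuses, since all their switched pools have status 1.

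The *decoy* is generated in the same way, with one change. In each group where $\mathcal E$ occurs, the vectors $\Gamma$ of the sealed links are replaced by independent uniform vectors.

**Lemma 4:** *Under (A.3), one can choose $J_N\to\infty$ so that the following holds. Every polynomial-time statistic of the data and the subjects' statuses, with values in $[0,1]$, has the same expectation in the real and decoy experiments up to $o(1)$. This remains true if the covariates of subject cases are drawn from any other law on the support of $f$.*

**Proof.** Condition on steps 1–3 in one group, apart from the entries to be redrawn, and suppose that $\mathcal E$ occurs. Step 4 needs at most $4C_0|H|$ equations with three indices, and at most as many with four. The indices are independent and uniform on $H$. Each equation is needed in $m$ independent coordinates, with noise rate $\rho$. The vector $\Gamma$ is obtained by adding the known $R$ and, where there is one, the known secret in $\mathcal L$.

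For one coordinate, take an instance of (A.3) with $|H|$ unknowns, $(12C_0+1)|H|$ equations and noise rate $\rho/2$. Use the first $4C_0|H|$ equations as they are. Among the rest, pair equations that have the same first index, choosing the pairs from the first indices alone. This gives at least $4C_0|H|$ pairs.

Adding the two equations of a pair cancels the common unknown, as in Blum et al. (2003). It leaves four independent uniform indices and a noise rate below $\rho$. Add independent noise to bring every rate to $\rho$. If the input bits are fair coins, so are the output bits.

Now pass from the real experiment to the decoy one coordinate of one group at a time. The other coordinates and groups can be generated directly, once the indices are known. Everything runs in polynomial time, after rounding probabilities with total error $o(1/N)$. Each of the $mJ$ replacements changes the expectation by at most the advantage of a polynomial-size circuit in (A.3), on $|H|\ge N^{a_0/3}$ unknowns.

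Let $A(n',k)$ be the largest such advantage among circuits of size $(n')^k$ on $n'$ unknowns. By (A.3), $A(n',k)\to0$ for each $k$. So there is a sequence $k_{n'}\to\infty$ with $A(n',k_{n'})\to0$. Choose $J_N\to\infty$, with $J_N\le N^{a_0/2}$, so slowly that
$$J_N\sup_{n'\ge N^{a_0/3}}A(n',k_{n'})\to0 .\qquad∎$$

**What the decoy reveals.** Call a block *covered* if $\mathcal E$ occurs in its group, its district is not audited, it has exactly one case, and it has no open link. Its *candidate set* $\mathcal C$ consists of those members of the positive cell whose position $a$ has $U_a=1$ for every active link at the block.

Let $\mathcal G$ contain everything generated in the decoy, including the vectors $U$, with three exceptions: the subjects' covariates, the positions of the cases in covered blocks, and the masks $R$ of the links at covered blocks.

**Lemma 5:** *In the decoy, given $\mathcal G$, the cases of the covered blocks are independent and uniform on their candidate sets. For large $N$, the expected number of subject cases outside covered blocks is at most $K\delta N\pi$, and*
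$$E\sum_{\text{covered blocks}}|\mathcal C|^{-1}\le K\delta N\pi.\tag{6}$$

**Proof.** Whether a block is covered does not depend on the position of its case or on its masks. In the decoy, $\mathcal G$ depends on these only through the vectors $U$. Suppose that a covered block has $h$ active links. Given the position $a$, the observed vectors $U$ have probability $(2\cdot2^{-m})^h$ if $a$ is a candidate position, and zero otherwise. This proves uniformity and independence.

The event $\mathcal E$ is independent of the subjects' statuses. Audited districts, blocks with several cases, and groups where $\mathcal E$ fails therefore account for at most $\{\delta+2\delta^5+o(1)\}Nq$ expected cases. Open links account for at most $2\kappa nJ\le\delta N\pi$ more.

Finally, $|\mathcal C|$ is distributed as $1+\mathrm{Binomial}(m-1,2^{-h})$, so that $E(|\mathcal C|^{-1}\mid h)\le2^h/m$. Given registers satisfying (3), $E2^h\le e^{256\mu}\le\delta m$, and $h$ is independent of the subjects' statuses. Summing over the blocks with one case gives (6). ∎

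**Proof of statement (3).** In the decoy, given $\mathcal G$ and all covariates, a candidate $i$ is the case with probability
$$r(X_i)\Big/\sum_{i'\in\mathcal C}r(X_{i'})\le K/|\mathcal C|.$$
By (6), the expected number of covered blocks with $|\mathcal C|<\delta^{-1/2}$ is at most $K\sqrt\delta\,N\pi$. In the other covered blocks, each listed individual is a case with conditional probability at most $K\sqrt\delta$. With Lemma 5, any list of size at most $N\pi/\varepsilon$ therefore contains at most $K\sqrt\delta\,N\pi/\varepsilon$ subject cases in expectation.

Apply Lemma 4 to this count divided by $N\pi/\varepsilon$. Then add the at most $3\delta N\pi$ expected cases among non-subjects. The result follows from $\delta\le\varepsilon^4/K$. ∎

**Proof of statement (4).** Equal prevalences imply $|\alpha'-\alpha|\le K\|\beta'-\beta\|$. Hence $\Delta=\|\zeta'-\zeta\|$ satisfies $N\pi\Delta^2\le K\varepsilon^{-2}$. The statuses, pools and outcomes have the same law under $\zeta$ and $\zeta'$. Only the laws $f_y$ change, and
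$$\sup|f_1'/f_1-1|\le K\Delta,\qquad \sup|f_0'/f_0-1|\le K\pi\Delta .$$

Let $P^*$ be the experiment in which subject cases have covariate law $f_1'$ and everyone else follows $\zeta$. Conditioning on the statuses gives
$$\mathrm{KL}(P_{\zeta'}\,\|\,P^*)\le K(\delta N\pi+N\pi^2)\Delta^2\le K\delta\varepsilon^{-2}.\tag{7}$$

Next compare the decoys of $P^*$ and $P_\zeta$. The law of $\mathcal G$ is the same in both. Given $\mathcal G$, the subjects' covariates are independent across blocks. A subject case outside the covered blocks contributes at most $K\Delta^2$ to the Kullback–Leibler divergence.

In a covered block, put $r'=f_1'/f_0$. By Lemma 5, the two densities of the covariates, relative to independent draws from $f_0$, are
$$|\mathcal C|^{-1}\sum_{i\in\mathcal C}r'(X_i)\qquad\text{and}\qquad|\mathcal C|^{-1}\sum_{i\in\mathcal C}r(X_i).$$
The second is at least $1/K$. Under $f_0$, the function $r'-r$ has mean zero and is bounded by $K\Delta$. The chi-squared divergence of the block is therefore at most $K\Delta^2/|\mathcal C|$.

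By Lemma 5, the divergence between the two decoys is at most $K\delta N\pi\Delta^2\le K\delta\varepsilon^{-2}$. Combine this with (7), Pinsker's inequality and two applications of Lemma 4. The rejection probabilities differ by at most $K\sqrt\delta/\varepsilon+o(1)$, which is at most $\varepsilon$ for large $N$. ∎

## Appendix D. Proof of Corollary 1

(a) We follow Bahadur (1964). Use the prevalence and the active slopes as coordinates. Let $\zeta_N'$ be obtained from $\zeta$ by adding $h_N=\varepsilon^{-1}(N\pi)^{-1/2}$ to $\beta_j$, keeping the prevalence fixed.

The bounded functions $\psi_N(\zeta)=|P_\zeta(\hat\beta_j>\beta_j)-1/2|$ tend to zero pointwise on a bounded open set, and hence in $L^1$. By translation invariance of Lebesgue measure, $\psi_N(\zeta_N')\to0$ for almost every $\zeta$, along a subsequence.

For such a $\zeta$, apply statement (4) to the test that rejects when $\hat\beta_j>\beta_j+h_N$. Along the subsequence,
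$$1-\Phi\{h_N/\sigma_N(\zeta)\}\ge1/2-\varepsilon-o(1).$$
Since $\varepsilon<1/4$, this forces $\sigma_N(\zeta)\ge h_N$ for all large $N$ in the subsequence.

(b) Consider the rule that declares $i$ a case when $\hat m_i>1/2$. If it declares more than $N\pi/\varepsilon$ cases, it makes at least as many errors as there are cases, unless there are more than $2N\pi$ cases. That event has probability exponentially small in $N\pi$. If it declares at most $N\pi/\varepsilon$ cases, statement (3) applies. The rule therefore makes at least
$$Nq-\varepsilon N\pi-o(1)\ge(1-3\varepsilon)N\pi$$
errors in expectation. By statement (1), the Bayes rule makes at most $\varepsilon N\pi$. The excess error of a plug-in rule over the Bayes rule is at most $2\sum_iE|\hat m_i-E_\zeta(Y_i\mid\mathcal D_N)|$, which gives the claim. ∎

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of FOCS*, 298–307.

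Applebaum, B., Barak, B., and Wigderson, A. (2010). Public-key cryptography from different assumptions. *Proceedings of STOC*, 171–180.

Atia, G. K. and Saligrama, V. (2012). Boolean compressed sensing and noisy group testing. *IEEE Transactions on Information Theory* **58,** 1880–1901.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics* **35,** 1545–1552.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* **50,** 506–519.

Cohen, A., Cohen, A., and Gurewitz, O. (2016). Secure group testing. arXiv:1607.04849.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., Wein, A. S., and Zadik, I. (2022). Statistical and computational phase transitions in group testing. *Proceedings of COLT*. arXiv:2206.07640.

Dorfman, R. (1943). The detection of defective members of large populations. *Annals of Mathematical Statistics* **14,** 436–440.

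Du, D.-Z. and Ko, K.-I. (1987). Some completeness results on decision trees and group testing. *SIAM Journal on Algebraic and Discrete Methods* **8,** 762–777.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96,** 1348–1360.

Farrington, C. (1992). Estimating prevalence by group testing using generalized linear models. *Statistics in Medicine* **11,** 1591–1597.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proceedings of STOC*, 534–543.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *Proceedings of COLT*. arXiv:2108.09805.

Gregory, K. B., Wang, D., and McMahan, C. S. (2019). Adaptive elastic net for group testing. *Biometrics* **75,** 13–23.

Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *Proceedings of CRYPTO*, 463–481.

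Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B* **44,** 226–233.

Lovig, M. and Zadik, I. (2024). On the MCMC performance in Bernoulli group testing and the random max set-cover problem. arXiv preprint.

Malyutov, M. B. (1978). The separating property of random matrices. *Mathematical Notes* **23,** 84–91.

McMahan, C. S., Tebbs, J. M., Hanson, T. E., and Bilder, C. R. (2017). Bayesian regression for group testing data. *Biometrics* **73,** 1443–1452.

Ralph, T. C., Hayes, A. J. F., and Gilchrist, A. (2005). Loss-tolerant optical qubits. *Physical Review Letters* **95,** 100501.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *Proceedings of FOCS*, 593–602.

Vansteelandt, S., Goetghebeur, E., and Verstraeten, T. (2000). Regression models for disease prevalence with diagnostic tests on pools of serum samples. *Biometrics* **56,** 1126–1133.

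Xie, M. (2001). Regression analysis of group testing samples. *Statistics in Medicine* **20,** 1957–1969.

Zhang, B., Bilder, C. R., and Tebbs, J. M. (2013). Group testing regression model estimation when case identification is a goal. *Biometrical Journal* **55,** 173–189.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101,** 1418–1429.
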